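\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,mathtools,booktabs,tikz}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ls}{\mathcal{L}^{\sharp}}
\newcommand{\Rs}{\mathcal{R}^{\sharp}}

\title{The Price of Marginal Bounds for Individualized Treatment Rules with Categorical Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An individualized treatment rule can be built from an instrumental variable by bounding each mean potential outcome and choosing the treatment whose lower bound falls least short of the best rival upper bound. With three or more treatments, this shortfall need not be the regret in any model compatible with the data, even when every bound is sharp. We determine what the discrepancy costs. Let the outcome lie in $[0,1]$, let the instrument have $m$ levels, and let $\rho$ be the smallest maximum regret of a deterministic rule. We prove that the rule built from the bounds has maximum regret at most $\min\{(m-2+4\rho)/m,\ (m-1+2\rho)/(m+1)\}$. For $k\ge3$ treatments, this curve is exact if and only if $k\le\max\{m,3\}$. A binary instrument therefore costs at most a factor of two, and no factor suffices for three or more levels. When $3\le k\le m$, the regret can approach $1-2/m$ while $\rho$ tends to zero. No other way of using the marginal bounds avoids this loss. When $k>m$, the corresponding loss is asymptotic to $m/k$ as $m$ grows.
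\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) recommends a treatment on the basis of a patient's covariates. Its quality is commonly measured by regret, the expected outcome given up relative to the best such rule \cite{Murphy2003,Manski2004}. Under unmeasured confounding the regret is not identified. An instrumental variable (IV) still confines the mean potential outcomes to a set \cite{Manski1990,Balke1997,Sachs2023}, and one can look for the rule whose largest regret over that set is smallest. Pu and Zhang \cite{Pu2021} and Cui \cite{Cui2021} study this criterion for two treatments. Stoye \cite{Stoye2007} treats many treatments with missing outcome data.

In recent work, Hruza et al.\ \cite{Hruza2026} proposed a learning method for categorical treatments and instruments. They compute an interval $[L_a,U_a]$ for the mean outcome under each treatment $a$ and assign to $a$ the \emph{worst-case loss} $\max_{b\ne a}U_b-L_a$. This is convenient, because any bounding method can supply the intervals. When positive, the loss equals the largest possible regret if the means can reach their endpoints independently of one another.

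Such independence is known to hold for a binary treatment and outcome \cite{Richardson2024}, and for any number of treatments when the data are compatible with the generalized monotonicity condition of Bai et al.\ \cite{Bai2024}. In general, however, the IV model ties the potential outcomes together. Balke's bounds on a contrast between two of three treatments contain extra terms that involve the third \cite{Balke1995,Gabriel2024}, and Song et al.\ \cite{Song2024} give all restrictions on the joint law for finite supports. These results allow the best rule to be computed for a given distribution. They do not say how far from it a rule based on separate intervals can be. The closest guarantee we know is the comparison of worst-case and oracle risk in \cite{Hruza2026}, whose error term is a sum of interval widths. Approximation guarantees for minimax regret also appear in robust optimization \cite{Kasperski2006}, where the product of intervals is taken to be the true uncertainty set.

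In this paper, we ask how much is lost by choosing a treatment from the marginal bounds alone. The answer is governed by the number $m$ of instrument levels. We give an upper bound that holds for every number of treatments and every finite outcome scale, and we show that it is exact in the designs recommended in \cite{Hruza2026}, which have at least as many instrument levels as treatments. Two levels and three levels behave very differently. With two, the rule is within a factor of two of the best rule. With three, it can have substantial regret although the data all but identify the best treatment.

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:loss} compares the worst-case loss with the largest regret that can occur. Section~\ref{sec:theory} contains the main results. Section~\ref{sec:binary} treats binary outcomes, and Section~\ref{sec:discussion} discusses limitations. Lemmas, proofs and extremal constructions are collected in the appendices.

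\section{Problem Setup}\label{sec:setup}

\subsection{Notation}

We observe covariates $\X\in\mathcal X$, an instrument $Z\in\{1,\dots,m\}$, a treatment $A\in\mathcal A=\{1,\dots,k\}$ and an outcome $Y\in\mathcal Y$, where $k,m\ge2$. The set $\mathcal Y$ is finite and scaled so that $\{0,1\}\subseteq\mathcal Y\subseteq[0,1]$. Larger outcomes are preferred. A unit's \emph{response type} is
\[
T=(A(1),\dots,A(m),Y(1),\dots,Y(k)),
\]
which lists its treatment at each instrument level and its outcome under each treatment.

\begin{assumption}[Instrumental variable]\label{asm:iv}
We have $A=A(Z)$ and $Y=Y(A)$. Given $\X$, the instrument is independent of $T$ and takes each of its levels with positive probability.
\end{assumption}

This assumption is in force throughout. We call a pair $(a,y)$ a \emph{cell}, and say that a unit \emph{shows} $(a,y)$ at level $z$ if $A(z)=a$ and $Y(a)=y$. The \emph{table} at $\x$ consists of the probabilities
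\[
p_z(a,y)=P(A=a,Y=y\mid Z=z,\X=\x).
\]

\subsection{Partial Identification}

Let $\cQ(\x)$ be the set of laws $Q$ of $T$ under which $(a,y)$ is shown at level $z$ with probability $p_z(a,y)$, for all $a,y,z$. It is a nonempty compact polytope. With $\mu_a(Q)=\E_Q[Y(a)]$, the sharp marginal bounds are
\[
L_a(\x)=\min_{Q\in\cQ(\x)}\mu_a(Q),\qquad U_a(\x)=\max_{Q\in\cQ(\x)}\mu_a(Q).
\]
These are the bounds used in the experiments of \cite{Hruza2026}. By linear programming duality, the maximum of a linear function over $\cQ(\x)$ is continuous and piecewise linear on the set of compatible tables. In particular, all the losses below are measurable in $\x$. We omit $\x$ when a single table is under discussion.

\section{Worst-Case Loss and Sharp Loss}\label{sec:loss}

\subsection{Risk Optimality}

A policy is a measurable map $g\colon\mathcal X\to\mathcal A$. The first definition is that of \cite{Hruza2026}.

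\begin{definition}
The \textbf{worst-case loss} and \textbf{worst-case risk} are
\[
\cL(\x,a)=\max_{b\ne a}U_b(\x)-L_a(\x),\qquad \cR(g)=\E[\cL(\X,g(\X))].
\]
The \textbf{bound optimal policy} $g^*$ selects a minimizer of $\cL(\x,\cdot)$, with a fixed rule for ties.
\end{definition}

The two endpoints in $\cL$ may come from different laws $Q$. Requiring a single law gives the usual maximum regret.

\begin{definition}
The \textbf{sharp loss} and \textbf{sharp risk} are
\[
\Ls(\x,a)=\max_{Q\in\cQ(\x)}\Big\{\max_{b\in\mathcal A}\mu_b(Q)-\mu_a(Q)\Big\},\qquad \Rs(g)=\E[\Ls(\X,g(\X))].
\]
The \textbf{minimax regret} is $\rho=\inf_g\Rs(g)=\E[\min_a\Ls(\X,a)]$.
\end{definition}

Assumption~\ref{asm:iv} does not link different covariate values. Thus $\Rs(g)$ is the largest regret of $g$ that is compatible with the observed distribution. We always have
\begin{equation}\label{eq:basic}
0\le\Ls(\x,a)\le\max\{0,\cL(\x,a)\}.
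\end{equation}

Table~\ref{tab:example} shows that the difference can affect the decision. It has three treatments, three levels and a binary outcome, which are the default support sizes in \cite{Hruza2026}. Treatments 1 and 2 have the same interval, and both have worst-case loss $1/4$. Now consider a unit with $Y(1)=0$ and $Y(2)=1$. It would have to show $(3,1)$ at level 2 and $(3,0)$ at level 3, which is impossible. Hence $Y(1)\ge Y(2)$ for everyone, and treatment 1 is optimal under every compatible law. Treatment 2 can be worse by $1/4$. Proposition~\ref{prop:binary} verifies these numbers, and shows that a small perturbation makes treatment 2 the unique choice of $g^*$.

\begin{table}[ht]
\centering
\caption{A table in which the marginal bounds hide the best treatment. Entries in the first three rows are $4p_z(a,y)$.}
\label{tab:example}
\medskip
\begin{tabular}{lcccccc}
\toprule
Cell $(a,y)$ & $(1,0)$ & $(1,1)$ & $(2,0)$ & $(2,1)$ & $(3,0)$ & $(3,1)$\\
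\midrule
$z=1$ & 1&0&0&2&0&1\\
$z=2$ & 0&2&1&0&0&1\\
$z=3$ & 0&1&1&0&2&0\\
\midrule
$[L_a,U_a]$ & \multicolumn{2}{c}{$[1/2,\,3/4]$}&\multicolumn{2}{c}{$[1/2,\,3/4]$}&\multicolumn{2}{c}{$[1/4,\,1/2]$}\\
$\cL(a)$ & \multicolumn{2}{c}{$1/4$}&\multicolumn{2}{c}{$1/4$}&\multicolumn{2}{c}{$1/2$}\\
$\Ls(a)$ & \multicolumn{2}{c}{$0$}&\multicolumn{2}{c}{$1/4$}&\multicolumn{2}{c}{$1/2$}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overstatement of the Loss}

Before turning to decisions, we bound the error in the loss itself.

\begin{proposition}\label{prop:gap}
For every table and every treatment $a$,
\[
\cL(a)-\Ls(a)\le\frac{m-1}{\max\{k,m+1\}}.
\]
If $3\le k\le m+1$, the right side is the supremum of the left side over all finite outcome scales and all compatible tables.
\end{proposition}

\section{Theoretical Properties}\label{sec:theory}

\subsection{A Regret Inequality}

For $r\in[0,1]$, define
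\[
\Phi_m(r)=\min\left\{\frac{m-2+4r}{m},\ \frac{m-1+2r}{m+1}\right\}.
\]
This function is concave and strictly increasing. Its graph joins the points $(0,1-\frac2m)$, $(\frac1{m+2},\frac m{m+2})$ and $(1,1)$, so $\Phi_m(r)\ge r$.

\begin{theorem}\label{thm:upper}
For all $k,m\ge2$ and every policy $g$,
\[
\Rs(g)\le\Phi_m(\rho)+\frac{m+1}{m}\big(\cR(g)-\cR(g^*)\big).
\]
In particular, $\Rs(g^*)\le\Phi_m(\rho)$.
\end{theorem}

The second term in $\Phi_m$ comes from the fact that a unit can take a treatment at no more than $m$ levels. The first term uses the decision as well. A unit that takes the same treatment at all $m$ levels reveals nothing about the others. If the intervals favor a rival over a treatment of small sharp loss, then the laws attaining the relevant endpoints can contain only a few such units.

The inequality applies directly to learned rules. Let $\pi(\x)$ be a measurable probability vector on $\mathcal A$, such as the softmax weights of the simplex embedding in \cite{Hruza2026}. Let $g_\pi$ select a treatment of largest weight, and let $\cR^s(\pi)=\E[\sum_a\pi_a(\X)\cL(\X,a)]$ be the surrogate risk.

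\begin{corollary}\label{cor:learn}
For every $\pi$,
\[
\Rs(g_\pi)\le\Phi_m(\rho)+\frac{k(m+1)}{m}\big(\cR^s(\pi)-\cR(g^*)\big).
\]
\end{corollary}

\subsection{The Attainable Region}

Let $\cT_{k,m}$ be the closure of the set of pairs $(\rho,\Rs(g^*))$, taken over all finite outcome scales and all distributions that satisfy Assumption~\ref{asm:iv} and for which $\cL(\X,\cdot)$ almost surely has a unique minimizer. The last condition ensures that the region does not depend on how ties are broken.

\begin{theorem}\label{thm:region}
Let $k\ge3$ and $m\ge2$. Then
\[
\cT_{k,m}\subseteq\{(r,s):0\le r\le1,\ r\le s\le\Phi_m(r)\},
\]
with equality if and only if $k\le\max\{m,3\}$. In that case every point is approached using a covariate with at most four values, and every vertex is approached without covariates.
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=3,every node/.style={font=\small}]
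\foreach \sh/\lev/\ya/\xb/\yb in {0/2/0/0.25/0.5, 1.6/3/0.3333/0.2/0.6, 3.2/6/0.6667/0.125/0.75}{
\begin{scope}[shift={(\sh,0)}]
\filldraw[fill=gray!25] (0,0)--(0,\ya)--(\xb,\yb)--(1,1)--cycle;
\draw[->] (0,0)--(1.12,0) node[right]{$\rho$};
\draw[->] (0,0)--(0,1.12) node[above]{$\Rs(g^*)$};
\draw (1,0.02)--(1,-0.02) node[below]{$1$};
\draw (0.02,1)--(-0.02,1) node[left]{$1$};
\node[below left] at (0,0) {$0$};
\node at (0.75,0.2) {$m=\lev$};
\end{scope}}
\end{tikzpicture}
\caption{The region $\cT_{3,m}$. On the diagonal, the bound optimal policy attains the minimax regret. From three instrument levels on, the region contains part of the vertical axis.}
\label{fig:region}
\end{figure}

Figure~\ref{fig:region} displays the region. For $k=3$, the supremum of the excess $\Rs(g^*)-\rho$ is $1/4$ when $m=2$ and $2/5$ when $m=3$.

One might hope to do better with another criterion, such as the pessimistic or optimistic one \cite{Cui2021}. Call a rule an \emph{interval rule} if it applies a fixed measurable function to the vector $(L_a(\x),U_a(\x))_{a\in\mathcal A}$.

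\begin{corollary}\label{cor:interval}
Let $3\le k\le m$. For every interval rule $g$ and every $\epsilon>0$, there is a distribution with $\rho\le\epsilon$ and $\Rs(g)\ge1-2/m$. If also $m\ge4$, then
\[
\min_{\text{interval rules }g}\ \sup\big(\Rs(g)-\rho\big)=1-\frac2m,
\]
where the supremum is over all finite outcome scales and all distributions satisfying Assumption~\ref{asm:iv}. The minimum is attained by $g^*$.
\end{corollary}

For these $k$ and $m\ge4$, the criterion of \cite{Hruza2026} is therefore an optimal use of the intervals in terms of largest excess regret. The loss arises when the identified set is reduced to intervals.

\subsection{More Treatments than Instrument Levels}

Define
\[
\Pi(k,m)=\max\{s:(0,s)\in\cT_{k,m}\}.
\]
This is the largest regret that $g^*$ can retain as the minimax regret tends to zero. Theorem~\ref{thm:region} gives $\Pi(k,m)=1-2/m$ for $3\le k\le m$. The value drops as soon as $k$ exceeds $m$.

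\begin{theorem}\label{thm:many}
\begin{enumerate}
\item[(a)] If $m=2$ and $k\ge3$, then $\Rs(g^*)\le\frac{k-1}{k-2}\,\rho$.
\item[(b)] If $k>m\ge3$, then $\Rs(g^*)\le\frac{(m-2)^2}{(m-1)(k-2)}+3\rho$, and
\[
\max\left\{\frac1{3k-5},\ \Big(1-\frac4{\sqrt m}\Big)\frac mk\right\}\le\Pi(k,m)\le\frac{(m-2)^2}{(m-1)(k-2)}\le\frac mk .
\]
\end{enumerate}
Consequently $\Pi(k,m)=(1+O(m^{-1/2}))\min\{1,m/k\}$ as $m\to\infty$, uniformly in $k\ge3$.
\end{theorem}

\begin{corollary}\label{cor:ratio}
Fix $k\ge3$ and $m\ge2$. There is a finite constant $C$ with $\Rs(g^*)\le C\rho$ for all outcome scales and distributions if and only if $m=2$. In that case $C=2$ works for every $k$, and it cannot be lowered for $k=3$.
\end{corollary}

\begin{remark}
The closure in the definition of $\cT_{k,m}$ matters. If $\Ls(a)=0$, then $a$ has the largest lower bound and the largest upper bound, so it is among the minimizers of $\cL$. Failures at $\rho=0$ require a tie, as in Table~\ref{tab:example}. Failures at arbitrarily small positive $\rho$ do not. They do not require empty cells either. By continuity, a table with a unique minimizer can be mixed with a little of the uniform table, which changes every loss by as little as desired and preserves the minimizer.
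\end{remark}

\section{Binary Outcomes}\label{sec:binary}

The constructions behind Theorem~\ref{thm:region} use outcomes with several levels. The contrast between two and three instrument levels is already present for a binary outcome, with nearly the same constant.

\begin{proposition}\label{prop:binary}
Let $\mathcal Y=\{0,1\}$.
\begin{enumerate}
\item[(a)] For $k=m\ge3$, there is a table with
\[
[L_1,U_1]=[L_2,U_2]=\Big[\frac2{m+1},\frac m{m+1}\Big],\qquad \Ls(1)=0,\qquad \Ls(2)=\frac{m-2}{m+1}.
\]
It is a limit of tables in which treatment 2 is the unique minimizer of $\cL$.
\item[(b)] For $k=3$ and $m=2$, every point of $\cT_{3,2}$ is approached with a binary outcome.
\end{enumerate}
\end{proposition}

For $k=m\ge3$, the analogue of $\Pi(k,m)$ for binary outcomes thus lies between $(m-2)/(m+1)$ and $(m-2)/m$.

\section{Discussion}\label{sec:discussion}

We have quantified the cost of replacing the identified set of the IV model by its marginal intervals. With a binary instrument, the resulting policy at most doubles the minimax regret. A richer instrument can establish comparisons between treatments while leaving each mean poorly determined, and the intervals discard these comparisons. When $k$ is much larger than $m$ the cost is small again, since Proposition~\ref{prop:gap} and \eqref{eq:basic} give $\Rs(g^*)\le\rho+(m-1)/k$.

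The loss can be avoided within the same learning method. The sharp loss is obtained from $k(k-1)$ linear programs for the contrasts $\mu_b-\mu_a$, in place of $2k$ programs for the means. The tools of \cite{Sachs2023,Song2024} apply to these contrasts, and Ben-Michael \cite{BenMichael2025} studies estimation of such programs given covariates. If $\Ls$ replaces $\cL$ in the surrogate risk, the argument for Corollary~\ref{cor:learn} bounds $\Rs(g_\pi)-\rho$ by $k$ times the excess surrogate risk.

Our results have several limitations. They describe extreme distributions and say nothing about how often a large loss occurs in practice. In particular, $g^*$ attains $\rho$ whenever each table is compatible with generalized monotonicity, because the identified set is then a product of intervals \cite{Bai2024}. We have not determined the exact region for $k>\max\{m,3\}$, or for binary outcomes beyond Proposition~\ref{prop:binary}. For $k=2$, Theorem~\ref{thm:upper} holds but we do not claim that it is sharp. Finally, all policies here are deterministic, and the corresponding region for randomized policies is left open.

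\begin{thebibliography}{99}
\bibitem{Bai2024} Y. Bai, S. Huang, S. Moon, A. M. Shaikh and E. J. Vytlacil. On the identifying power of generalized monotonicity for average treatment effects. arXiv:2405.14104, 2024.
\bibitem{Balke1995} A. Balke. \emph{Probabilistic Counterfactuals: Semantics, Computation, and Applications}. PhD thesis, University of California, Los Angeles, 1995.
\bibitem{Balke1997} A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. \emph{J. Amer. Statist. Assoc.} 92:1171--1176, 1997.
\bibitem{BenMichael2025} E. Ben-Michael. Partial identification via conditional linear programs: estimation and policy learning. arXiv:2506.12215, 2025.
\bibitem{Cui2021} Y. Cui. Individualized decision making under partial identification: three perspectives, two optimality results, and one paradox. \emph{Harvard Data Science Review}, 2021.
\bibitem{Gabriel2024} E. E. Gabriel, M. C. Sachs and A. Sj\"olander. The impact of coarsening an exposure on partial identifiability in instrumental variable settings. arXiv:2401.17735, 2024.
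\bibitem{Hruza2026} J. Hruza, P. Morzywo{\l}ek, J. Zeitler, S. Bhatt and M. Sachs. Partial identification learning with categorical treatments for individualized treatment rules. arXiv:2608.19853, 2026.
\bibitem{Kasperski2006} A. Kasperski and P. Zieli\'nski. An approximation algorithm for interval data minmax regret combinatorial optimization problems. \emph{Inform. Process. Lett.} 97:177--180, 2006.
\bibitem{Manski1990} C. F. Manski. Nonparametric bounds on treatment effects. \emph{Amer. Econ. Rev.} 80:319--323, 1990.
\bibitem{Manski2004} C. F. Manski. Statistical treatment rules for heterogeneous populations. \emph{Econometrica} 72:1221--1246, 2004.
\bibitem{Murphy2003} S. A. Murphy. Optimal dynamic treatment regimes. \emph{J. R. Stat. Soc. B} 65:331--355, 2003.
\bibitem{Pu2021} H. Pu and B. Zhang. Estimating optimal treatment rules with an instrumental variable: a partial identification learning approach. \emph{J. R. Stat. Soc. B} 83:318--345, 2021.
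\bibitem{Richardson2024} T. S. Richardson and J. M. Robins. Assumptions and bounds in the instrumental variable model. arXiv:2401.13758, 2024.
\bibitem{Sachs2023} M. C. Sachs, G. Jonzon, A. Sj\"olander and E. E. Gabriel. A general method for deriving tight symbolic bounds on causal effects. \emph{J. Comput. Graph. Statist.} 32:567--576, 2023.
\bibitem{Song2024} Y. Song, F. R. Guo, K. C. G. Chan and T. S. Richardson. The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510, 2024.
\bibitem{Stoye2007} J. Stoye. Minimax regret treatment choice with incomplete data and many treatments. \emph{Econometric Theory} 23:190--199, 2007.
\end{thebibliography}

\appendix

\section{Additional Results}\label{apx:lemmas}

Fix a table. Let $N_a=\#\{z:A(z)=a\}$, so that $\sum_aN_a=m$. For $Q\in\cQ$, put
\[
s_a(Q)=\E_Q[Y(a)\mathbf 1\{N_a\ge1\}],\qquad f_a(Q)=\E_Q[(1-Y(a))\mathbf 1\{N_a\ge1\}],\qquad w_a(Q)=Q(N_a=0).
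\]
These are the revealed success, the revealed failure and the unrevealed mass of treatment $a$. They sum to one. The first lemma is the familiar device of giving unobserved outcomes their extreme values \cite{Manski1990}.

\begin{lemma}\label{lem:reset}
We have $L_a=\min_Qs_a(Q)$, $U_a=1-\min_Qf_a(Q)$ and
\[
\Ls(a)=\max\Big\{0,\ \max_{c\ne a}\max_{Q\in\cQ}\big(1-s_a(Q)-f_c(Q)\big)\Big\}.
\]
These quantities do not change when unused values in $[0,1]$ are added to $\mathcal Y$.
\end{lemma}

\begin{lemma}\label{lem:count}
Let $S_a=\sum_{z,y}y\,p_z(a,y)$ and $F_a=\sum_{z,y}(1-y)\,p_z(a,y)$. Then $\sum_a(S_a+F_a)=m$. For every $Q\in\cQ$ and $c\ne a$,
\begin{align*}
s_a(Q)&\le S_a\le(m-1)s_a(Q)+\min\{s_a(Q),w_c(Q)\},\\
f_a(Q)&\le F_a\le(m-1)f_a(Q)+\min\{f_a(Q),w_c(Q)\}.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:key}
Fix a treatment $a$, and let $b\ne a$ have the largest upper bound among the other treatments. Put
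\[
r=\Ls(a),\qquad \ell=L_a,\qquad u=1-U_b,\qquad \gamma=\cL(a)-r=1-\ell-u-r .
\]
Choose $Q_1,Q_2\in\cQ$ with $s_a(Q_1)=\ell$ and $f_b(Q_2)=u$. Then
\begin{gather}
S_a\ge\ell+\gamma,\qquad F_c\ge u+\gamma\quad\text{for all }c\ne a,\label{eq:k1}\\
\gamma\le(m-1)\ell,\qquad \gamma\le(m-1)u.\label{eq:k2}
\end{gather}
Moreover, for every $e\ne a$,
\begin{gather}
\gamma\le(m-2)\ell+w_e(Q_1),\qquad \gamma\le(m-2)u+w_a(Q_2),\label{eq:k3}\\
w_e(Q_1)+w_a(Q_2)\le2r+\cL(e)-\cL(a).\label{eq:k4}
\end{gather}
\end{lemma}

\section{Proofs}\label{apx:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:reset}]
Every $Q$ satisfies $s_a(Q)\le\mu_a(Q)\le1-f_a(Q)$. Changing $Y(a)$ on the event $\{N_a=0\}$ changes no cell shown by any unit. It therefore preserves membership in $\cQ$ and all the numbers $s_c(Q)$ and $f_c(Q)$. For $c\ne a$, set $Y(a)=0$ on $\{N_a=0\}$ and $Y(c)=1$ on $\{N_c=0\}$. The resulting law has both $\mu_a=s_a(Q)$ and $\mu_c=1-f_c(Q)$, which proves the three formulas. They involve only outcomes that are shown, and these lie in the support of the table. This proves the last claim.
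\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Each $p_z$ has total mass one, which gives the sum. For every $Q\in\cQ$ we have $S_a=\E_Q[N_aY(a)]$ and $F_a=\E_Q[N_a(1-Y(a))]$. Also,
\[
\mathbf 1\{N_a\ge1\}\le N_a\le(m-1)\mathbf 1\{N_a\ge1\}+\mathbf 1\{N_a=m\}.
\]
Multiply by $Y(a)$ or $1-Y(a)$ and take expectations. The claims follow because $\{N_a=m\}$ is contained in both $\{N_a\ge1\}$ and $\{N_c=0\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By Lemma~\ref{lem:reset}, the laws $Q_1,Q_2$ exist and
\begin{equation}\label{eq:cover}
s_a(Q)+f_c(Q)\ge1-r\qquad\text{for all }Q\in\cQ\text{ and }c\ne a.
\end{equation}
Thus $S_a\ge s_a(Q_2)\ge1-r-u=\ell+\gamma$ and $F_c\ge f_c(Q_1)\ge1-r-\ell=u+\gamma$. This is \eqref{eq:k1}.

Lemma~\ref{lem:count}, applied to $a$ at $Q_1$ and to $b$ at $Q_2$, gives
\[
S_a\le(m-1)\ell+\min\{\ell,w_e(Q_1)\},\qquad F_b\le(m-1)u+\min\{u,w_a(Q_2)\}.
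\]
Together with \eqref{eq:k1}, these imply \eqref{eq:k2} and \eqref{eq:k3}.

Finally, \eqref{eq:cover} and Lemma~\ref{lem:reset} give
\begin{align*}
w_e(Q_1)&=\big(1-f_e(Q_1)\big)-s_e(Q_1)\le(r+\ell)-L_e,\\
w_a(Q_2)&=\big(1-s_a(Q_2)\big)-f_a(Q_2)\le(r+u)-(1-U_a).
\end{align*}
The right sides add up to $2r+(U_a-L_e)-\cL(a)$. Since $U_a-L_e\le\cL(e)$, we obtain \eqref{eq:k4}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Use the notation of Lemma~\ref{lem:key}. Adding the two inequalities in \eqref{eq:k2} gives $2(\cL(a)-r)\le(m-1)(1-\cL(a))$, that is,
\begin{equation}\label{eq:second}
\cL(a)\le\frac{m-1+2r}{m+1}.
\end{equation}
Hence $\gamma\le(m-1)(1-r)/(m+1)\le(m-1)/(m+1)$. By \eqref{eq:k1} and \eqref{eq:k2}, each of the $k$ numbers $S_a$ and $F_c$, $c\ne a$, is at least $m\gamma/(m-1)$. Their sum is at most $m$, so $\gamma\le(m-1)/k$. Construction~1 in Appendix~\ref{apx:constructions} proves sharpness.
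\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a table. Let $a$ minimize $\Ls$, and put $r=\Ls(a)$. For any treatment $e$, put $\delta=\cL(e)-\min_c\cL(c)\ge0$. We claim that
\begin{equation}\label{eq:pointwise}
\Ls(e)\le\Phi_m(r)+\frac{m+1}{m}\,\delta .
\end{equation}
For $e=a$ this follows from $r\le\Phi_m(r)$. Suppose that $e\ne a$. Add the two inequalities in \eqref{eq:k3}, and use \eqref{eq:k4} with $\cL(e)-\cL(a)\le\delta$. This gives
\[
2(\cL(a)-r)\le(m-2)(1-\cL(a))+2r+\delta,
\qquad\text{so}\qquad
\cL(a)\le\frac{m-2+4r+\delta}{m}.
\]
Combining this with \eqref{eq:second} yields $\cL(a)\le\Phi_m(r)+\delta/m$. Hence $\cL(e)\le\cL(a)+\delta$ is at most the right side of \eqref{eq:pointwise}. That side is nonnegative, so \eqref{eq:basic} proves the claim.

Apply \eqref{eq:pointwise} at $\X$ with $e=g(\X)$ and take expectations. The mean of $r$ is $\rho$, and the mean of $\delta$ is $\cR(g)-\cR(g^*)$. Jensen's inequality for the concave function $\Phi_m$ finishes the proof.
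\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
We use the calibration argument of \cite{Hruza2026}. The weight of $g_\pi(\x)$ is at least $1/k$, so
\[
\cL(\x,g_\pi(\x))-\min_c\cL(\x,c)\le k\sum_a\pi_a(\x)\big(\cL(\x,a)-\min_c\cL(\x,c)\big).
\]
Take expectations and apply Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}(a) and (b)]
Fix a table. Let $a$ minimize $\Ls$, let $e$ minimize $\cL$, and use the notation of Lemma~\ref{lem:key}. The two risk bounds are affine in $\rho$, so it suffices to prove them for $\Ls(e)$ with $r$ in place of $\rho$. They are immediate if $e=a$.

Let $e\ne a$. Since $\cL(e)\le\cL(a)$, we have $\Ls(e)\le r+\max\{0,\gamma\}$ by \eqref{eq:basic}, and $w_e(Q_1)+w_a(Q_2)\le2r$ by \eqref{eq:k4}. Lemma~\ref{lem:count} gives
\[
S_e+F_e\ge1-w_e(Q_1),\qquad S_a+F_a\ge1-w_a(Q_2).
\]
Each of the other $k-2$ treatments has $F_c\ge u+\gamma$. Summing over all treatments gives $m\ge2-2r+(k-2)(u+\gamma)$, or
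\begin{equation}\label{eq:budget}
u+\gamma\le\frac{m-2+2r}{k-2}.
\end{equation}
If $m=2$, then $\gamma\le u$ by \eqref{eq:k2}. Thus $\gamma\le r/(k-2)$, which proves (a).

If $k>m\ge3$, then $\gamma\le(m-2)u+2r$ by \eqref{eq:k3}. With \eqref{eq:budget},
\[
(m-1)\gamma\le(m-2)(u+\gamma)+2r\le\frac{(m-2)^2}{k-2}+4r .
\]
As $4/(m-1)\le2$, this proves the risk bound in (b), and with it the upper bound on $\Pi(k,m)$. That bound is at most $(m-2)/(k-2)\le m/k$.

Construction~5 gives $\Pi(k,3)\ge1/(3k-5)$. Duplicating an instrument level leaves the set of compatible mean vectors unchanged, so the same bound holds for all $m\ge3$. For $m\ge4$, take $j=\lceil\sqrt{2m}\,\rceil$, which satisfies $3\le j<m$. Construction~4 gives
\[
\Pi(k,m)\ge\Big(1-\frac2j\Big)\frac{m-j}{k-j}\ge\Big(1-\frac2j-\frac jm\Big)\frac mk\ge\Big(1-\frac4{\sqrt m}\Big)\frac mk .
\]
For $m=3$ the last expression is negative, and there is nothing to prove.
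\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region} and of the last claim of Theorem~\ref{thm:many}]
The inclusion follows from Theorem~\ref{thm:upper}. The containing region is the convex hull of
\[
(0,0),\qquad \Big(0,1-\frac2m\Big),\qquad \Big(\frac1{m+2},\frac m{m+2}\Big),\qquad (1,1).
\]
Suppose that $3\le k\le\max\{m,3\}$. Let everyone take treatment 1 at every level, with a binary outcome of mean $q\in(0,1]$. Then $\cL(1)=\Ls(1)=1-q$, and $\cL(c)=\Ls(c)=1$ for $c\ne1$. The resulting pairs $(1-q,1-q)$ approach the first and last vertices. The second vertex equals the first if $m=2$, and is approached by Construction~2 otherwise. The third is approached by Construction~3.

Given four tables, assign them to the four values of a covariate and let $Z$ be uniform. By Lemma~\ref{lem:reset}, we may use the union of their outcome scales. The pair $(\rho,\Rs(g^*))$ is then the average of the four pairs, weighted by the law of the covariate. Passing to the limit gives the whole convex hull.

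Now suppose that $k>\max\{m,3\}$. If $m=2$, Theorem~\ref{thm:many}(a) excludes the vertex $(1/4,1/2)$. If $m\ge3$, part (b) gives $\Pi(k,m)\le(m-2)^2/(m-1)^2<1-2/m$, which excludes the second vertex.

The asymptotic formula in Theorem~\ref{thm:many} follows from $\Pi(k,m)=1-2/m$ for $k\le m$ and from part (b) for $k>m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:interval}]
Take Construction~2 with $\eta=0$. Treatments 1 and 2 have identical intervals, $\Ls(1)\le\epsilon$, and every other treatment has sharp loss at least $1-2/m$. Interchanging the labels 1 and 2 gives a second table with the same vector of intervals. An interval rule makes the same choice in both tables, so its sharp loss is at least $1-2/m$ in one of them. For $m\ge4$, Theorem~\ref{thm:upper} gives
\[
\Rs(g^*)-\rho\le1-\frac2m+\Big(\frac4m-1\Big)\rho\le1-\frac2m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
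We have $\Phi_2(r)\le2r$ and $(1/4,1/2)\in\cT_{3,2}$. For $m\ge3$, Theorems~\ref{thm:region} and~\ref{thm:many} give $\Pi(k,m)>0$, which rules out every finite $C$.
\end{proof}

Proposition~\ref{prop:binary} is proved at the end of Appendix~\ref{apx:constructions}.

\section{Construction Details}\label{apx:constructions}

A \emph{profile} is a list of cells, one for each level, in which equal treatments carry equal outcomes. A \emph{population} is a finite list of profiles with weights summing to one. It determines a table. After the outcomes of treatments never taken are filled in, it also determines a law in $\cQ$, whose values $s_a$ and $f_a$ can be read from the profiles.

Each construction has two populations with the same table, called \emph{low} and \emph{high}. We use them with Lemma~\ref{lem:reset} to show that bounds are attained. In the other direction, we repeatedly use
\begin{equation}\label{eq:natural}
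Q(Y(a)=y)\ge p_z(a,y)\qquad\text{for all }Q\in\cQ\text{ and all }a,y,z.
\end{equation}

\subsection{A Pigeonhole Block}

Let $3\le k\le n+1$. For distinct $i,z\in\{1,\dots,n\}$, let $d(i,z)\in\{1,\dots,n-1\}$ be the residue of $z-i$ modulo $n$, and put
\[
c(i,z)=2+\min\{d(i,z),k-2\}\in\{3,\dots,k\}.
\]
The number $n_c=\#\{z\ne i:c(i,z)=c\}$ does not depend on $i$. It is positive for each $c\in\{3,\dots,k\}$, and $\sum_{c\ge3}n_c=n-1$.

For each $c\ge3$, choose distinct outcome values $v_{c1},\dots,v_{cn}$. Fix also $\eta\in[0,1)$. The \emph{block} consists of profiles $0,\dots,n$ on levels $1,\dots,n$. In its low version:
\begin{itemize}
\item profile $0$ shows $(1,1)$ at every level;
\item profile $i\ge1$ shows $(2,\eta)$ at level $i$, and shows $(c,v_{ci})$ with $c=c(i,z)$ at each level $z\ne i$.
\end{itemize}
The high version interchanges the cells $(1,1)$ and $(2,\eta)$ throughout. Each of these cells occurs once at each level, so equal weights give the same table in both versions.

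\begin{lemma}\label{lem:pigeon}
For each $c\ge3$, let $V_{c1},\dots,V_{cn}$ be disjoint sets of outcomes. Suppose that whenever $z\le n$, $c\ge3$ and $p_z(c,y)>0$, there is an $i\ne z$ with $c(i,z)=c$ and $y\in V_{ci}$. Then, under every $Q\in\cQ$, almost every unit takes treatment 1 or 2 at some level $z\le n$.
\end{lemma}

\begin{proof}
Almost every unit shows only cells of positive probability. Its outcome $Y(c)$ lies in $V_{ci}$ for at most one $i$, so it takes $c$ at no more than $n_c$ of the first $n$ levels. The treatments $c\ge3$ therefore account for at most $n-1$ of these levels.
\end{proof}

\subsection{Extremal Tables}

\paragraph{Construction 1: overstatement of the loss.}
Let $3\le k\le m+1$. Use the block with $n=m$, $\eta=0$, all $v_{ci}\in(0,\epsilon)$ and weights $t=1/(m+1)$. By Lemma~\ref{lem:pigeon}, almost every unit has $Y(1)=1$ or $Y(2)=0$, so $\mu_2\le\mu_1$ on $\cQ$. By \eqref{eq:natural}, $\mu_1\ge t$, and for $c\ge3$ each of the $m$ values $v_{ci}$ has probability at least $t$. Thus $\mu_c\le1-mt+\epsilon=t+\epsilon$, and $\Ls(1)\le\epsilon$. The low population has $s_1=t$ and the high population has $f_2=t$. Hence $\cL(1)\ge1-2t=(m-1)/(m+1)$.

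\paragraph{Construction 2: the vertex $(0,1-2/m)$.}
Let $3\le k\le m$, $t=1/m$ and $0<\epsilon<t$, and let $0\le\eta\le\epsilon$. Use the block with $n=m-1$, all $v_{ci}\in(0,\epsilon)$ and weights $t$. Extend it to level $m$ as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
&Profile 0&Profile 1&Profile $i\ge2$\\
\midrule
Low&$(2,1)$&$(1,0)$&$(3,v_{3i})$\\
High&$(1,0)$&$(2,1)$&$(3,v_{3i})$\\
\bottomrule
\end{tabular}
\end{center}
Both versions consist of valid profiles and have the same table. By Lemma~\ref{lem:pigeon}, almost every unit has $Y(1)=1$ or $Y(2)=\eta$, so $\mu_2\le\mu_1+\eta$. By \eqref{eq:natural},
\[
t\le\mu_1\le1-t,\qquad t+t\eta\le\mu_2\le1-t+t\eta,\qquad \mu_c\le t+\epsilon<1-t\quad(c\ge3).
\]
It follows that $\Ls(1)\le\epsilon$. The low population has $s_1=t$. The high population has
\[
f_1=t,\qquad s_2=t+t\eta,\qquad f_2=t-t\eta,\qquad s_c\le\epsilon\quad(c\ge3).
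\]
The displayed bounds on $\mu_1$ and $\mu_2$ are therefore sharp, and
\[
\cL(1)=1-2t+t\eta,\qquad \cL(2)=\Ls(2)=1-2t-t\eta,\qquad \cL(c)\ge\Ls(c)\ge1-t-\epsilon>1-2t\quad(c\ge3).
\]
For $\eta=\epsilon$, treatment 2 is the unique minimizer of $\cL$. As $\epsilon\to0$, the pair $(\rho,\Rs(g^*))$ tends to $(0,1-2/m)$.

\paragraph{Construction 3: the vertex $(1/(m+2),\,m/(m+2))$.}
Let $3\le k\le m+1$, $t=1/(m+2)$ and $0<\epsilon<1$. Put $\sigma_3=1+\epsilon$ and $\sigma_c=1$ for $c>3$. Define
\[
v_{ci}=\frac{2i\,\sigma_c}{(m+1)(m+2)}\in(0,1),\qquad i=1,\dots,m+1,
\]
so that $\sum_iv_{ci}=\sigma_c$. Use the block with $n=m$ and $\eta=0$. Add to both versions a profile that shows $(1,0)$ at level $m$, and shows $(c,v_{c,m+1})$ with $c=c(m,z)$ at each level $z<m$. Give all $m+2$ profiles weight $t$.

Lemma~\ref{lem:pigeon} applies with $V_{cm}=\{v_{cm},v_{c,m+1}\}$ and $V_{ci}=\{v_{ci}\}$ for $i<m$. A unit with $Y(2)>Y(1)$ can show neither $(1,1)$ nor $(2,0)$, so it must show $(1,0)$ at level $m$. Such units have probability at most $t$, and hence $\mu_2-\mu_1\le t$. By \eqref{eq:natural},
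\[
t\le\mu_1\le1-t,\qquad 0\le\mu_2\le1-t,\qquad t\sigma_c\le\mu_c\le t\sigma_c+t<1-t\quad(c\ge3).
\]
Thus $\Ls(1)\le t+t\epsilon$. The low population has $s_1=t$. The high population has $f_1=f_2=t$, $s_2=0$ and $s_c=t\sigma_c$. Therefore
\[
\cL(1)=1-2t,\qquad \cL(2)=1-t,\qquad \cL(c)=\Ls(c)=1-t-t\sigma_c\quad(c\ge3).
\]
Treatment 3 is the unique minimizer of $\cL$. As $\epsilon\to0$, we have $\Rs(g^*)\to1-2t=\Phi_m(t)$ and $\limsup\rho\le t$. Since $\Phi_m$ is strictly increasing, Theorem~\ref{thm:upper} forces $\rho\to t$.

\paragraph{Construction 4: many treatments.}
Let $3\le j<m<k$, and put
\[
\theta=\frac{m-j}{k-j},\qquad t=\frac{\theta}{j},\qquad \lambda=1-(j-1)t,\qquad 0<\eta=\epsilon<t.
\]
Take the profiles of Construction~2 for $j$ treatments and $j$ levels, each with weight $t$. Add to both versions a profile of weight $1-\theta$ that shows $(1,1)$ at levels $z<j$ and $(2,1)$ at level $j$.

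Next choose distinct values $y_{j+1},\dots,y_m\in(0,\epsilon)$, and split each profile into $k-j$ equal parts indexed by $l=1,\dots,k-j$. At level $z>j$, part $l$ takes treatment $j+1+((l+z)\bmod(k-j))$ with outcome $y_z$. Since $m-j<k-j$, no part takes one of these new treatments twice. The profiles are therefore valid, and $p_z(c,y_z)=1/(k-j)$ for all $c,z>j$.

Only the first $j$ treatments appear at levels $z<j$, so Lemma~\ref{lem:pigeon} again gives $\mu_2\le\mu_1+\epsilon$. By \eqref{eq:natural},
\[
\lambda\le\mu_1\le1-t,\qquad \lambda+t\epsilon\le\mu_2\le1-t+t\epsilon .
\]
Likewise, $Q(Y(c)<\epsilon)$ is at least $(j-1)t$ for $3\le c\le j$ and at least $\theta=jt$ for $c>j$. Thus $\mu_c\le\lambda+\epsilon<1-t$ for all $c\ge3$, and $\Ls(1)\le\epsilon$.

The low population has $s_1=\lambda$. The high population has $f_1=t$, $s_2=\lambda+t\epsilon$, $f_2=t-t\epsilon$ and $s_c\le\epsilon$ for $c\ge3$. Hence
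\[
\cL(2)=\Ls(2)=(j-2)t-t\epsilon,\qquad \cL(1)=(j-2)t+t\epsilon,\qquad \cL(c)\ge1-t-\epsilon>(j-2)t\quad(c\ge3).
\]
Treatment 2 is the unique minimizer, and letting $\epsilon\to0$ gives $\Pi(k,m)\ge(1-2/j)\theta$.

\paragraph{Construction 5: three levels and any number of treatments.}
Let $m=3$, $k\ge4$, $t=1/(3k-5)$ and $0<\epsilon<1/2$. Use the following populations, in which the last row is repeated for $c=4,\dots,k$.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
&\multicolumn{3}{c}{Low}&\multicolumn{3}{c}{High}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
Weight&$z=1$&$z=2$&$z=3$&$z=1$&$z=2$&$z=3$\\
\midrule
$t$&$(1,1)$&$(1,1)$&$(3,0)$&$(2,0)$&$(2,0)$&$(1,0)$\\
$t$&$(2,0)$&$(3,0)$&$(1,0)$&$(1,1)$&$(3,0)$&$(3,0)$\\
$t$&$(3,\epsilon)$&$(2,0)$&$(3,\epsilon)$&$(3,\epsilon)$&$(1,1)$&$(3,\epsilon)$\\
$t$&$(3,1)$&$(2,\epsilon)$&$(1,0)$&$(3,1)$&$(2,\epsilon)$&$(1,0)$\\
$3t$&$(3,1)$&$(c,0)$&$(1,1-\epsilon)$&$(3,1)$&$(c,0)$&$(1,1-\epsilon)$\\
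\bottomrule
\end{tabular}
\end{center}
The two tables agree. Fix $Q\in\cQ$. The outcomes seen with treatment 3 at level 1 differ from the outcome seen at level 2, so no unit takes it at both. The event $E=\{A(1)\ne3,\ A(2)\ne3\}$ therefore has probability $1-(1-2t)-t=t$.

Let $\alpha$ be the probability of showing $(1,1)$ at both levels 1 and 2, and let $\beta$ be the corresponding probability for $(2,0)$. These are disjoint parts of $E$, so $\alpha+\beta\le t$. A unit with $Y(1)=1$ must take treatment 3 at level 3, and $\{N_3=0\}\subseteq E$. Hence also $\alpha+w_3\le t$. Writing $h=1-4t$, we read from the table that
\begin{gather*}
s_1=1-2t-\alpha-h\epsilon,\qquad f_1=2t+h\epsilon,\qquad s_2=t\epsilon,\qquad f_2=3t-\beta-t\epsilon,\\
1-3t+t\epsilon\le s_3\le1-3t+\epsilon,\qquad s_c=0,\quad f_c=3t\quad(c\ge4).
\end{gather*}
Consequently,
\[
\mu_2-\mu_1\le\alpha+\beta-t+\epsilon,\qquad \mu_3-\mu_1\le\alpha+w_3-t+2\epsilon,\qquad \mu_c-\mu_1\le\alpha-t+\epsilon\quad(c\ge4),
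\]
and so $\Ls(1)\le2\epsilon$.

The low population has $\alpha=t$. The high population has $\beta=t$ and $s_3=1-3t+t\epsilon$. Thus
\[
L_1=1-3t-h\epsilon,\qquad U_1=1-2t-h\epsilon,\qquad U_2=1-2t+t\epsilon,\qquad L_3=1-3t+t\epsilon,
\]
and $U_c=1-3t$ for $c\ge4$. It follows that $\cL(3)=\Ls(3)=t$ and $\cL(1)>t$. Every remaining treatment has worst-case loss at least $U_1-t\epsilon\ge1-2t-\epsilon>t$, because $t\le1/7$. Treatment 3 is the unique minimizer, and letting $\epsilon\to0$ gives $\Pi(k,3)\ge t$.

\subsection{Binary Outcome Variant}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
(a) Let $t=1/(m+1)$. Use the following $m+1$ profiles, each of weight $t$. The last row is repeated for $c=3,\dots,m$, and its starred entry applies only at level $z=c$. At the other levels $z\ge3$, that profile shows $(z,0)$.
\begin{center}
\begin{tabular}{cccccc}
\toprule
\multicolumn{3}{c}{Low}&\multicolumn{3}{c}{High}\\
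\cmidrule(lr){1-3}\cmidrule(lr){4-6}
$z=1$&$z=2$&$z\ge3$&$z=1$&$z=2$&$z\ge3$\\
\midrule
$(2,1)$&$(1,1)$&$(1,1)$&$(1,0)$&$(2,0)$&$(2,0)$\\
$(2,1)$&$(1,1)$&$(z,0)$&$(2,1)$&$(1,1)$&$(z,0)$\\
$(1,0)$&$(2,0)$&$(z,0)$&$(2,1)$&$(1,1)$&$(z,0)$\\
$(c,1)$&$(c,1)$&$(2,0)^*$&$(c,1)$&$(c,1)$&$(1,1)^*$\\
\bottomrule
\end{tabular}
\end{center}
The two populations have the same table, which is Table~\ref{tab:example} when $m=3$. A unit with $Y(1)=0$ and $Y(2)=1$ must show $(z,0)$ at every level $z\ge3$, and then no cell is available to it at level 2. Together with \eqref{eq:natural}, this gives
\[
t\le\mu_c\le2t\le\mu_2\le\mu_1\le1-t\qquad(c\ge3),
\]
so $\Ls(1)=0$. The low population has $s_1=2t$. The high population has $f_1=f_2=t$, $s_2=2t$, $s_c=t$ and $f_c=1-2t$. This proves the stated intervals and $\Ls(2)=1-3t$. It also gives $[L_c,U_c]=[t,2t]$ and $\Ls(c)=1-2t$ for $c\ge3$.

To remove the tie, multiply all weights by $1-\eta$ and add a profile of weight $\eta>0$ that shows $(2,1)$ at every level. Put $t'=(1-\eta)t$. By \eqref{eq:natural}, $L_2\ge2t'+\eta$ and every upper bound is at most $1-t'$, so $\cL(2)\le1-3t'-\eta$. The two populations give $U_2=1-t'$ and $L_c\le2t'$ for every $c\ne2$, so $\cL(c)\ge1-3t'$. Treatment 2 is therefore the unique minimizer.

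(b) The vertices $(0,0)$ and $(1,1)$ were approached with binary outcomes in the proof of Theorem~\ref{thm:region}. For $(1/4,1/2)$, give weight $1/4$ to each of the profiles
\[
\big((1,1),(1,1)\big),\qquad \big((2,0),(3,1)\big),\qquad \big((3,0),(2,0)\big),\qquad \big((3,0),(1,0)\big).
\]
This is the low population, and the high one interchanges $(1,1)$ and $(2,0)$. A unit with $Y(2)>Y(1)$ must show $(3,0)$ at level 1, and then $(1,0)$ at level 2. Hence $\mu_2-\mu_1\le1/4$. Also $\mu_1\ge1/4$ and $\mu_3\le1/2$, so $\Ls(1)\le1/4$. The high population has $s_3=f_2=1/4$, so $\Ls(3)\ge1/2$.

Mix in a profile of weight $\eta>0$ that shows $(3,1)$ at both levels, and put $t'=(1-\eta)/4$. By \eqref{eq:natural} and the two populations, $U_1=U_2=1-t'$, $L_1=t'$, $L_2=0$ and $L_3=t'+\eta$. Thus treatment 3 is the unique minimizer of $\cL$. By continuity, as $\eta\to0$ the pair $(\rho,\Rs(g^*))$ converges to a point $(r,s)$ with $r\le1/4$ and $s\ge1/2$. Theorem~\ref{thm:upper} gives $s\le2r$, so this point is $(1/4,1/2)$. Mixing over a covariate completes the proof.
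\end{proof}

\end{document}
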